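# Drift of Representation in a Two-Layer Neural Network at Finite Learning Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural representations can keep changing while task performance stays the same. For a two-layer linear network trained by online stochastic gradient descent (SGD) with weight decay, Pashakhanloo and Koulakov described this drift as a rotational diffusion. Their approximation requires a small learning rate. We remove that requirement. We prove that the discrete algorithm follows a diffusion on the rotation group whenever the product of learning rate and weight decay is small and the learning rate satisfies a fourth-moment stability condition. The result covers the whole time over which representations decorrelate. For inputs with an absolutely continuous component, the condition is sharp up to its boundary. For Gaussian stimuli we obtain the diffusion coefficient in closed form, and show that it diverges at the stability threshold. We also show that the known slowing of drift for a frequent stimulus can reverse at large, stable learning rates.

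## 1 Introduction

The population response to a fixed stimulus changes over days in the hippocampus (Ziv et al., 2013), the visual cortex (Deitch et al., 2021) and the piriform cortex (Schoonover et al., 2021). In the piriform cortex, the change is slower for odors that the animal meets often. Models have reproduced such drift by injecting noise into learning (Aitken et al., 2022; Qin et al., 2023).

Pashakhanloo and Koulakov (2023), cited below as PK, found that the randomness of the samples is enough. They studied a linear autoencoder with learning rate $\eta$ and weight decay $\gamma$. Their central theorem expands the update along the manifold of minimizers, and from it they derived a diffusion law. For standard Gaussian stimuli in dimension $n$, their diffusion coefficient is
$$D^{\rm PK}=\frac{\eta^3\gamma^4}{16(1-\gamma)}(n-1)(n+2).\tag{1}$$
They also found that a frequent stimulus drifts more slowly than the background. Pashakhanloo (2025) carried the method to other architectures and learning rules. Both works rest on formal approximations for small $\eta$.

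Here we ask what the drift law is when $\eta$ is not small. We prove a diffusion limit and identify the learning rates at which it holds (Theorem 2.2). We then compute the factor by which (1) must be corrected (Theorem 3.1), and show that the effect of stimulus frequency can change sign (Theorem 4.1).

## 2 Model and Theory

We first split the weights into a rotation and a deviation from the manifold of solutions (Section 2.1). We then describe the dynamics of each part and state the main theorem (Section 2.2). Throughout, $|\cdot|$ is the Euclidean or Frobenius norm, $\|\cdot\|$ is the operator norm, and $\|\cdot\|_r$ is the $L^r$ norm. We write $\mathbb E_x$ for the average over the next input, and a prime marks the value after one step.

### 2.1 The network and its manifold of solutions

Let $p\ge n\ge2$, $U\in\mathbb R^{p\times n}$ and $W\in\mathbb R^{n\times p}$. The sample loss is
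$$\tfrac12|x-WUx|^2+\tfrac\gamma2(|U|^2+|W|^2).$$
The inputs are i.i.d., with $\mathbb Ee^{c|x|}<\infty$ for some $c>0$. Put $X=xx^T$, and choose coordinates in which $\Sigma=\mathbb EX=\operatorname{diag}(s_i)$. We assume $0<\gamma\le\bar\gamma<\min_i s_i$ for a fixed $\bar\gamma$.

With $V=W^T$, $\Theta=[U\ \ V]$ and $E=WU-I$, one SGD step is
$$\Theta'=\Theta(I-\eta\mathcal S),\qquad \mathcal S=\begin{pmatrix}\gamma I&XE^T\\EX&\gamma I\end{pmatrix}.\tag{2}$$
Let $\Omega=I-\gamma\Sigma^{-1}=\operatorname{diag}(\omega_i)$ and $\Theta_*=[\Omega^{1/2}\ \ \Omega^{1/2}]$. PK showed that the minimizers form the manifold $\mathcal M=\{Q\Theta_*:Q^TQ=I_n\}$.

We start SGD on $\mathcal M$. By (2), the columns of $\Theta$ stay in their initial span, so we may take $p=n$ and $\Theta_0=\Theta_*$. Writing $\operatorname{pol}$ for the orthogonal polar factor, define
$$Q=\operatorname{pol}(\Theta\Theta_*^T),\qquad \Theta=Q(\Theta_*+\rho).$$
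Then $Q\Theta_*$ is the nearest point of $\mathcal M$, $|\rho|$ is the distance to it, and $\rho\Theta_*^T$ is symmetric. Drift is the motion of $Q$.

### 2.2 Learning dynamics near the manifold

#### 2.2.1 Fluctuation with multiplicative noise

The sample noise directly excites deviations of the form $\rho=\Omega^{1/2}[Z\ \ Z^T]$. To leading order (Appendix A), they obey
$$Z'=T_xZ:=\mathcal A_xZ-\eta\gamma(I-\Sigma^{-1}X),\qquad 
\mathcal A_xZ:=Z-\eta(\Omega Z+Z\Omega)X-\eta\gamma(Z-Z^T).\tag{3}$$
An Ornstein–Uhlenbeck approximation replaces $\mathcal A_x$ by its mean. At a finite learning rate its randomness must be kept.

As $\gamma\to0$, $\mathcal A_x$ becomes right multiplication by $A_x=I-2\eta X$. Its stability in fourth moment is measured by
$$\kappa(\eta)=\big\|\mathbb E\,A_x^{\otimes4}\big\|,$$
which is below one for small $\eta>0$. We call a sequence of pairs $(\eta,\gamma)$ **admissible** if $\eta\gamma\to0$ and $\eta\to\eta_*$, where either $\eta_*=0$ or $\kappa(\eta_*)<1$. Far enough along such a sequence, (3) has a unique stationary law, with finite fourth moment (Appendix B).

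#### 2.2.2 Exact tangential updates

The rotation made in one step is determined by the deviations before and after it.

**Proposition 2.1** (Tangential update). *If $\rho,\rho'$ are sufficiently small and $\eta\|\mathcal S\|<1$, then*
$$\Gamma:=Q^TQ'=\operatorname{pol}\big((\Theta_*+\rho)(\Theta_*+\rho')^T\big).\tag{4}$$
*For $\rho=\Omega^{1/2}[Z\ \ Z^T]$ and $\rho'=\Omega^{1/2}[Z'\ \ Z'^T]$, the right side is $I+\mathcal J(Z,Z')$ up to cubic terms, where*
$$\mathcal J(Z,Z')_{ij}=\frac{\sqrt{\omega_i\omega_j}}{2(\omega_i+\omega_j)}\big([Z,Z'^T]+[Z^T,Z']\big)_{ij}.$$

The proof is in Appendix A. Identity (4) is an instance of the parallel transport of Uhlmann (1986).

#### 2.2.3 Diffusion and its range of validity

Let $j(Z)=\mathbb E_x\mathcal J(Z,T_xZ)$, and let $\bar J$ be its stationary mean under (3). Successive rotations are correlated. Following Gordin (1969), we remove the correlation by setting
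$$\phi(Z)=\sum_{k\ge0}\big(\mathbb E\,j(T_{x_k}\cdots T_{x_1}Z)-\bar J\big),\qquad
\xi(Z,x)=\mathcal J(Z,T_xZ)-\bar J+\phi(T_xZ)-\phi(Z).\tag{5}$$
Then $\phi$ is a quadratic polynomial and $\mathbb E_x\xi=0$.

Let $\beta_t$ be the Brownian motion in skew-symmetric matrices whose covariance per unit time is the stationary covariance of $\xi$. This covariance depends only on the moments of $x$ up to order eight. Define
$$D_{ij}=\tfrac12\mathbb E\,\xi_{ij}^2,\qquad D_i=\sum_{j\ne i}D_{ij}.$$
We call the input *sign-symmetric* if flipping the sign of any coordinate of $x$ preserves the law of $X$. This includes all centered Gaussians and both examples of PK.

**Theorem 2.2** (Drift at finite learning rates). *Let $\eta\gamma\to0$ and $\eta\to\eta_*<\infty$.*

*(a) Suppose that $\eta_*=0$ or $\kappa(\eta_*)<1$. There are deterministic skew-symmetric matrices $\mu=\bar J+o(\eta^2\gamma^2)$, and a coupling of SGD with the solution of*
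$$dR_t=R_t(\mu\,dt+\circ\,d\beta_t),\qquad R_0=I,$$
*such that for every $T>0$,*
$$\max_{k\le T/(\eta^3\gamma^4)}\big(|\rho_k|+|Q_k-R_k|\big)\to0\quad\text{in probability}.$$
*For sign-symmetric inputs, $\mu=0$ and $\mathbb ER_t=\operatorname{diag}(e^{-D_it})$.*

*(b) Suppose that $\kappa(\eta_*)>1$ and that the law of $x$ has a nonzero absolutely continuous part. Then there are $\delta_0>0$ and $r<4$ such that*
$$\mathbb P\Big(\max_{k\le\gamma^{-r}}|\rho_k|>\delta_0\Big)\to1.$$

Part (a) is proved in Appendices A–C and part (b) in Appendix D.

For sign-symmetric inputs, (a) shows that the mean cosine between $U_ke_i$ and $U_0e_i$ is $e^{-D_ik}+o(1)$. Part (b) shows that beyond the threshold the network leaves a fixed neighborhood of $\mathcal M$ long before the time scale of (a). The case $\eta_*=0$ is included to connect with PK. The purpose of the theorem is the case $\eta_*>0$, where one sample changes the task error by a finite fraction of its size.

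## 3 Drift Rate Under Gaussian Stimuli

Let $x\sim\mathcal N(0,I_n)$, and put $d=1-(n+2)\eta$. Define
$$\begin{aligned}
P_-&=d,& P_+&=d-6\eta(d^2-6\eta d+2\eta+8\eta^2),\\
S_-&=1+2d,& S_+&=1+2d-12\eta(d-2\eta),\\
w_-&=w_+-\frac{3\eta(1-\eta)(1+d)}{d(1-2\eta)},\qquad& w_+&=\frac{(1-\eta)(1+2d)}{d(1-2\eta)},
\end{aligned}\tag{6}$$
and
$$M_\pm=\frac1{P_\pm}\Big(\frac{w_\pm-6\eta+4\eta^2}{S_\pm}-\eta w_\pm+4\eta^2-2\eta^3\Big),\qquad
\Phi_n(\eta)=\frac{M_+-M_-}{12\eta}.\tag{7}$$
Let $\eta_c(n)$ be the unique real root of
$$P_+=1-(n+8)\eta+12(n+4)\eta^2-6(n+4)(n+6)\eta^3.$$

**Theorem 3.1** (Gaussian diffusion coefficient). *We have $\kappa(\eta)<1$ for $0<\eta<\eta_c(n)$ and $\kappa(\eta)>1$ for $\eta>\eta_c(n)$. Along every admissible sequence,*
$$D_i=D^{\rm PK}\big(\Phi_n(\eta_*)+o(1)\big).$$
*The factor extends continuously to $\Phi_n(0)=1$, and it tends to infinity as $\eta\uparrow\eta_c(n)$. If $n\to\infty$ and $n\eta\to\zeta\in[0,1)$, then*
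$$\Phi_n(\eta)\to\frac{12-15\zeta+4\zeta^2}{4(1-\zeta)^2(3-2\zeta)}.\tag{8}$$

The proof is in Appendix E. Formula (1) is therefore correct as $\eta\to0$, but it can be too small by an arbitrarily large factor within the diffusive range. For example, $\Phi_{10}(0.005)\approx1.10$ and $\Phi_3(0.1)\approx2.66$.

The threshold lies strictly below the mean-square stability threshold $1/(n+2)$. For $n=2$, the two are $1/6$ and $1/4$.

## 4 Drift Rate of a Frequent Stimulus

We now take the second example of PK. The input is $a=e_1$ with probability $\alpha<1$, and is standard Gaussian otherwise. Let $n\ge3$, and let $b,c$ index two background directions. By symmetry,
$$D_a-D_b=(n-2)(D_{ab}-D_{bc}).$$
So the frequent stimulus drifts more slowly exactly when $D_{ab}/D_{bc}<1$.

**Theorem 4.1** (Reversal of the frequency effect). *Fix $0<\eta<\eta_c(n-1)$. Then $\kappa(\eta)<1$ for all $\alpha$ sufficiently close to one, and*
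$$\lim_{\alpha\to1}\lim_{\gamma\to0}\frac{D_{ab}}{D_{bc}}
=6(n+3)\eta^2\Big(1-\frac{w_-S_+P_+}{w_+S_-P_-}\Big)^{-1},\tag{9}$$
*where the quantities (6) are evaluated in dimension $n-1$.*

The proof is in Appendix F. For small $\eta$, (9) is asymptotic to $(n+3)\eta/2$. The frequent stimulus is then the more stable one, as PK found.

If $n\to\infty$ and $n\eta\to\zeta<1$, then (9) tends to
$$\frac{2\zeta(3-2\zeta)}{12-15\zeta+4\zeta^2}.$$
This exceeds one for $\zeta>(21-\sqrt{57})/16\approx0.84$, and approaches two as $\zeta\to1$. In that range the frequent stimulus drifts *faster*, although performance remains stable by Theorem 2.2(a). The reversal also occurs for $n=3$ and $\eta=0.15$, where (9) equals $0.81/0.78355$.

## 5 Discussion

We have shown that diffusive drift does not require a small learning rate. The fourth moment sets its range because the rotation in one step is quadratic in the task error, so its variance is quartic. The reversal in Section 4 suggests that the stability of familiar odors carries information about the size of the updates in the circuit, as well as about stimulus statistics.

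The model, the splitting into normal and tangential motion, and the scale $\eta^3\gamma^4$ are due to PK. Our calculation keeps two effects that theirs omits. One is the multiplicative noise in (3), which produces $\Phi_n$. The other is the quadratic part of the mean tangential update, which enters through $\phi$ and vanishes when $\Sigma$ is a multiple of the identity.

Li et al. (2022), building on Katzenberger (1991), proved a limit theorem for SGD near a manifold of minimizers. It sends $\eta$ to zero and covers $O(\eta^{-2})$ steps, which is too short to see the diffusion studied here. Shalova et al. (2024) treat more general injected noise. At finite step size, Liu et al. (2021) computed stationary covariances near a quadratic minimum, and Schmid and Murray (2026) derived moment equations under a Gaussian closure. Higher-moment stability of SGD was studied by Ma and Ying (2021). Its failure is tied to the heavy tails of random recursions (Kesten, 1973; Gürbüzbalaban et al., 2021).

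Several questions remain open. We do not decide the case $\kappa(\eta_*)=1$ with $\eta_*>0$, or describe what follows the departure in Theorem 2.2(b). The limit theorem holds at fixed $n$, so our large-$n$ formulas are limits of its coefficients. We have not treated nonlinear networks.

# Appendix

In Appendices A–C we work far along an admissible sequence. Put
$$\lambda=\eta\gamma,\quad \varepsilon=\gamma\sqrt\eta,\quad \Lambda=\log(1/\varepsilon),\quad L=\lceil\Lambda^2/\lambda\rceil,\quad \ell=\eta L,\quad \sigma=\varepsilon\ell^{1/4},\quad \delta=\varepsilon^\theta.$$
Here $0<\theta\le1/4$ is fixed with $q(1-\theta)>4$, where $q>4$ is the exponent in (16).

The symbol $\lesssim$ hides a constant independent of $\eta,\gamma$. The symbol $\preceq$ also hides a power of $\Lambda$. A quantity is *negligible* if it is $O(\varepsilon^m)$ for every $m$. We have $\varepsilon\to0$, $\ell\to\infty$, and
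$$\lambda=\sqrt\eta\,\varepsilon,\quad \varepsilon^2\lesssim\eta\lesssim1,\quad \ell\varepsilon\lesssim\Lambda^2,\quad \ell\varepsilon^2\preceq\sigma^{4/3},\quad \sigma\le\delta,\quad \lambda\varepsilon\le\sqrt\lambda\,\sigma^2.\tag{10}$$
The horizon $T/(\eta\varepsilon^4)$ is at most $\varepsilon^{-7}$, and it consists of $O(\sigma^{-4})$ blocks of length $L$.

For a function $f$ of the next input, we write $f=\mathcal O_*(m)$ if, given the present state,
$$|\mathbb E_xf|\lesssim\eta m\qquad\text{and}\qquad(\mathbb E_x|f|^r)^{1/r}\le C_r\sqrt\eta\,m\quad\text{for every }r\ge1.$$

In the nonlinear dynamics, we replace each input with $|x|>\Lambda^2$ by zero. This changes the trajectory on the horizon with negligible probability. It also changes any polynomial in $x$ by a negligible amount in every $L^r$, which the error terms below absorb.

## A The Update Near the Manifold (Proof of Proposition 2.1)

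By (2), $\Theta\Theta'^T=\Theta(I-\eta\mathcal S)\Theta^T$ is positive definite. Hence
$$(\Theta_*+\rho)(\Theta_*+\rho')^T=(Q^T\Theta\Theta'^TQ)\,Q^TQ'$$
is a polar decomposition. This proves (4).

The left side has symmetric part $2\Omega+O(|\rho|+|\rho'|)$. Its skew part is that of $\rho\rho'^T$. The derivative of $\operatorname{pol}$ at $2\Omega$ divides the $(i,j)$ entry of a skew matrix by $\omega_i+\omega_j$. This gives $\mathcal J$. ∎

### A.1 Coordinates

Write $[\hat U\ \ \hat V]=\Theta_*+\rho$. Define $z=(Z,B)$ by
$$F:=V^TU-\Omega=\Omega Z+Z\Omega,\qquad B=\hat U\hat U^T-\hat V\hat V^T.$$
The derivative of $\rho\mapsto z$ at zero sends $\Omega^{1/2}[Z\ \ Z^T]$ to $(Z,0)$. For symmetric $C$, it sends $[C\Omega^{1/2}\ \ {-C\Omega^{1/2}}]$ to $(0,2C\Omega+2\Omega C)$. It is therefore onto. Both spaces have dimension $n^2+n(n+1)/2$, so $z$ is a smooth chart, uniformly in $\gamma\in[0,\bar\gamma]$. In this chart $z_k$ is a Markov chain, and $\Gamma$ is a function of $(z,x)$.

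We work on the convex set $\mathcal K=\{|Z|\le\delta,\ |B|\le\sqrt\eta\,\delta\}$. A step from $\mathcal K$ with a truncated input stays in the chart and has $\eta\|\mathcal S\|<1$. Put
$$u=|Z|+\varepsilon,\qquad v=u+|B|/\sqrt\eta.$$
On $\mathcal K$ we have $|z|\lesssim v\le3\delta$, $\gamma|z|\lesssim u$ and $\sqrt\eta(\gamma+|E|)\lesssim u$.

### A.2 Updates of $Z$ and $B$

Multiplying out (2) gives
$$E'=E-\eta\big(2\gamma V^TU+V^TVEX+EXU^TU\big)+\eta^2(\gamma V^T+EXU^T)(\gamma U+VEX).\tag{11}$$
Write $EX=N_x-\gamma I$, where $N_x=FX+\gamma(I-\Sigma^{-1}X)$. Then $Z'=T_xZ+e$, with
$$\begin{aligned}\Omega e+e\Omega={}&\lambda(U-V)^T(U-V)-\eta(V^TV-\Omega)N_x-\eta N_x(U^TU-\Omega)\\&+\eta^2(\gamma V^T+EXU^T)(\gamma U+VEX).\end{aligned}$$
The second summand of $N_x$ is centered, and $E=F-\gamma\Sigma^{-1}$ depends on $Z$ alone. Estimating term by term on $\mathcal K$ gives
$$e=\mathcal O_*(uv),\qquad \partial_Ze=\mathcal O_*(v),\qquad \partial_Be=\mathcal O_*(u).\tag{12}$$

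In $U'U'^T-V'V'^T$, the terms linear in $EX$ cancel. Hence
$$B'=\Gamma^TB^\dagger\Gamma,\qquad B^\dagger=(1-\lambda)^2B+\eta^2\big(\hat VEX^2E^T\hat V^T-\hat UXE^TEX\hat U^T\big).\tag{13}$$
Also, $\Gamma=\operatorname{pol}((\Theta_*+\rho)(I-\eta\mathcal S)\Theta_*^T)$ is smooth in $(z,\lambda,\eta EX)$, and equals $I$ when the last argument vanishes. So, in every $L^r$ over the input,
$$|\Gamma-I|+|\partial_B\Gamma|\lesssim\sqrt\eta\,u,\qquad |\partial_Z\Gamma|\lesssim\eta.\tag{14}$$
Since $\lambda|B|\le\eta uv$, (13) and (14) give $|B'-B|\lesssim\eta uv$ in the same sense. Thus $\Delta z:=z'-z=\mathcal O_*(u)$.

### A.3 Update of the rotation

By (4), $\Gamma$ is also a smooth function of $(z,\Delta z)$, and it equals $I$ when either argument vanishes. Therefore
$$\Gamma-I=\mathcal B(z,\Delta z)+\mathcal R(z)\Delta z+O(|z||\Delta z|^2),$$
where $\mathcal B$ is bilinear and $\|\mathcal R(z)\|\lesssim|z|^2$. The last two terms are $\mathcal O_*(uv^2)$, and so is the part of $\mathcal B$ that contains $\Delta B$.

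The part $\mathcal B(Z,\Delta Z)$ equals $\mathcal J(Z,Z')$. With $\psi(z)=\mathcal B(B,Z)$, the remaining part is
$$\mathcal B(B,\Delta Z)=\psi(z')-\psi(z)-\mathcal B(\Delta B,Z').$$
We conclude that
$$\Gamma-I=\mathcal O_*(uv),\qquad \Gamma-I=\mathcal J(Z,Z')+\psi(z')-\psi(z)+\mathcal O_*(uv^2).\tag{15}$$

## B Control of the Fluctuations

### B.1 Contraction

We claim that for some $q>4$ and $c>0$,
$$\mathbb E\|\mathcal A_{x_k}\cdots\mathcal A_{x_1}\|^q\lesssim e^{-c\eta k}.\tag{16}$$

Suppose first that $\eta_*>0$, so that $\gamma\to0$. The matrix $\mathbb EA_x^{\otimes4}$ is symmetric, and the entries of its $k$th power include the fourth moments of the entries of $A_{x_1}\cdots A_{x_k}$. Hence
$$\kappa^k\le\mathbb E\|A_{x_1}\cdots A_{x_k}\|^4\le C_n\kappa^k.\tag{17}$$
Choose $k$ for which the middle term is below $1/2$ at $\eta_*$. By continuity, the left side of (16) is below $3/4$ for this $k$, some $q>4$, and all $(\eta,\gamma)$ near $(\eta_*,0)$. Submultiplicativity gives (16).

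Suppose next that $\eta_*=0$. Use the norm $|Z|_\Omega^2=\sum(\omega_i+\omega_j)Z_{ij}^2$. In this norm $Z\mapsto(\Omega Z+Z\Omega)\Sigma$ is uniformly positive definite, and $Z\mapsto Z-Z^T$ is positive semidefinite. Taylor's formula gives $\mathbb E|\mathcal A_xZ|_\Omega^q\le(1-c\eta+C\eta^2)|Z|_\Omega^q$, which proves (16).

For $r\in\{2,q\}$, define
$$\mathcal V_r(Z)=\eta\sum_{k\ge0}\mathbb E|\mathcal A_{x_k}\cdots\mathcal A_{x_1}Z|^r.$$
By (16), its derivatives of order $i\le2$ are $O(|Z|^{r-i})$. Since $\|\mathbb E\mathcal A_x-I\|\lesssim\eta$, Jensen's inequality applied to the terms with $k\le c/\eta$ gives $\mathcal V_r\gtrsim|Z|^r$. Moreover, $\mathbb E_x\mathcal V_r(\mathcal A_xZ)=\mathcal V_r(Z)-\eta|Z|^r$.

Let $f=\mathcal O_*(m)$. Expand $\mathcal V_r(\mathcal A_xZ+f)$ to first order in $f$, and replace $\nabla\mathcal V_r(\mathcal A_xZ)$ by $\nabla\mathcal V_r(Z)$. This shows that $f$ changes the mean by at most $C\eta(|Z|^{r-1}m+|Z|^{r-2}m^2+m^r)$. Young's inequality gives
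$$\mathbb E_x\mathcal V_r(\mathcal A_xZ+f)\le(1-c\eta)\mathcal V_r(Z)+C\eta m^r.\tag{18}$$
In particular, (3) has a unique stationary solution $\tilde Z$, and $\|\tilde Z\|_q\lesssim\varepsilon$.

### B.2 Staying near the manifold

Start at $z_0=0$. Let $\tau$ be the first $k$ at which either $z_k\notin\mathcal K$ or $\eta\sum_{j=(k-2L)_+}^ku_j>\Lambda^4$. From now on, set $u_k=v_k=0$ for $k\ge\tau$. Put
$$u^*=\max_{k\le2L}u_k,\qquad H=(u^*)^2+\eta\sum_{k\le2L}u_k^2.$$

**Lemma B.1** (Fluctuation bounds). *We have $\|u_k\|_q\lesssim\varepsilon$, and $\mathbb P(\tau\le N)=o(N\eta\varepsilon^4)$ for $1\le N\le\varepsilon^{-7}$. For $k\le2L$ with $k<\tau$, we have $|B_k|\preceq\lambda+\eta H$, and hence $v_k\preceq u_k+H$. Finally,*
$$\|u^*H+H^2\|_2\preceq\delta^{1/3}\sigma^2.\tag{19}$$

*Proof.* By (12), $Z'=\mathcal A_xZ+\mathcal O_*(\varepsilon+\delta|Z|)$. So, before $\tau$, (18) gives
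$$\mathbb E_x\mathcal V_r(Z')\le(1-c\eta)\mathcal V_r(Z)+C\eta\varepsilon^r.$$
This yields the moment bound, and also $\mathbb E[u_j^2\mid\mathcal F_k]\lesssim e^{-c\eta(j-k)}u_k^2+\varepsilon^2$ for $j\ge k$. Optional stopping yields
$$\mathbb P\Big(\max_{k\le N\wedge\tau}|Z_k|>y\Big)\lesssim N\eta(\varepsilon/y)^q.\tag{20}$$

We use an inequality of Garsia (1973). If $a_j\ge0$ is adapted and $\mathbb E[\sum_{j\ge k}a_j\mid\mathcal F_k]\le\mathbb E[M\mid\mathcal F_k]$ for all $k$, then $\|\sum a_j\|_m\le m\|M\|_m$ for $m\ge1$. On any window of at most $2L+1$ steps, it gives
$$\Big\|\eta\sum u_j^r\Big\|_m\le Cm\big(\|\max u_j^r\|_m+\ell\varepsilon^r\big),\qquad r=1,2.\tag{21}$$
Take $m=\Lambda^{3/2}$, and use $u_j\le2\delta$ and Markov's inequality. Outside an event of negligible probability, every window up to time $\varepsilon^{-7}$ satisfies $\eta\sum u_j\lesssim\Lambda^{7/2}$ and $\eta\sum u_j^2\preceq\delta^2$.

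By (13),
$$|B_k|\preceq\sum_{j<k}(1-\lambda)^{k-1-j}(\lambda^2+\eta^2|Z_j|^2).$$
This proves the stated bound on $B_k$. Outside the negligible event, it also gives $|B_k|\preceq\lambda+\eta\delta^2$ up to and including time $\tau$, so $|B_k|<\sqrt\eta\,\delta$. Thus only $|Z|>\delta$ can trigger $\tau$. The bound on $\mathbb P(\tau\le N)$ follows from (20) and $q(1-\theta)>4$.

Finally, (20) gives $\mathbb P(u^*>y)\lesssim(\sigma/y)^4$. Hence $\mathbb E(u^*)^m\lesssim\sigma^4\delta^{m-4}$ for fixed $m>4$. Together with (10) and (21), this gives
$$\|u^*\|_6\lesssim\sigma^{2/3}\delta^{1/3},\qquad \|H\|_3\preceq\sigma^{4/3},\qquad \|H\|_4\preceq\sigma\delta+\sigma^{4/3}.$$
Hölder's inequality proves (19). ∎

### B.3 Loss of memory

The imbalance $B$ relaxes only at rate $\lambda$. This is what dictates the block length $L$.

**Lemma B.2** (Coupling). *At any deterministic time, start a copy of the chain at $z=0$ and give it the same inputs. Outside an event of negligible probability, either one chain reaches its stopping time within $2L$ steps, or their rotation increments at steps $L+1,\dots,2L$ differ by at most $\varepsilon^{10}$.*

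*Proof.* Write $\mathrm dZ$ and $\mathrm dB$ for the differences between the chains. Put $b=|\mathrm dB|/\sqrt\eta$, and let $\bar u$ be the sum of their values of $u$. By (12) and the convexity of $\mathcal K$,
$$\mathrm dZ'=\mathcal A_x\mathrm dZ+\mathcal O_*(\delta|\mathrm dZ|+\bar u|\mathrm dB|).$$
Then (18) and Jensen's inequality give
$$\mathbb E_x\mathcal V_2(\mathrm dZ')^{1/2}\le(1-c\eta)\mathcal V_2(\mathrm dZ)^{1/2}+C\eta\bar ub.$$
From (13), (14) and $|B^\dagger|\lesssim\sqrt\eta\,\delta$, we get
$$\mathbb E_xb'\le(1-\lambda+C\delta\eta\bar u)b+C\delta\eta|\mathrm dZ|.$$
So, for a large constant $C_1$, the quantity $g=b+C_1\delta\,\mathcal V_2(\mathrm dZ)^{1/2}$ satisfies
$$\mathbb E_xg'\le e^{-c\lambda+C\delta\eta\bar u}g.$$
Dividing $g$ by the product of these factors gives a supermartingale. While both chains survive, $\delta\eta\sum\bar u\le2\delta\Lambda^4\to0$. Hence, on survival, $g$ has mean $O(e^{-c\Lambda^2})$ at each step between $L$ and $2L$. Now apply (14) and Markov's inequality. ∎

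## C Derivation of the Diffusion (Proof of Theorem 2.2(a))

### C.1 A central limit theorem for the linear recursion

The function $j$ is a quadratic form with coefficients $O(\eta)$. By (16) and (18), the derivatives of $\phi$ of order $i\le2$ are therefore $O((|Z|+\varepsilon)^{2-i})$. Also $|\bar J|\lesssim\eta\varepsilon^2$, and for all $Z,\tilde Z$,
$$\xi(Z,x)=\mathcal O_*\big((|Z|+\varepsilon)^2\big),\qquad 
\xi(Z,x)-\xi(\tilde Z,x)=\mathcal O_*\big((|Z|+|\tilde Z|+\varepsilon)|Z-\tilde Z|\big).\tag{22}$$

Let $\Xi$ be a sum of $L$ consecutive terms $\xi(\tilde Z_k,x_{k+1})$. It has the covariance of $\beta_L$, which is $O(\sigma^4)$. We check the two conditions of the martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1) for $\Xi/\sigma^2$.

The Lindeberg condition holds because
$$\sum_k\mathbb E|\xi/\sigma^2|^{q/2}\lesssim L^{1-q/4}\to0.$$

It remains to show that the sum of the conditional covariances concentrates at its mean. Replace $\tilde Z_k$ by the solution of (3) started from zero $m=\lceil\sqrt\ell/\eta\rceil$ steps earlier. By (16) and (22), each conditional covariance changes by $O(\eta\varepsilon^4e^{-c\sqrt\ell})$ in $L^1$. The new sequence is $m$-dependent and is $O(\eta\varepsilon^4)$ in $L^{q/4}$. Since $q/4>1$ and $L/m\to\infty$, the law of large numbers applies on each residue class modulo $m$. This proves the concentration.

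Along any subsequence on which the normalized covariance converges, we obtain convergence in law together with convergence of second moments. This is convergence in the quadratic Wasserstein distance. Hence there is a coupling with
$$\|\Xi-\beta_L\|_2=o(\sigma^2).\tag{23}$$

### C.2 The rotation over one block

Start at $z_0=0$, and write $\Gamma_k=Q_{k-1}^TQ_k$. Let $\Pi_k=\Gamma_{L+1}\cdots\Gamma_{k\wedge\tau}$, and put $\Pi^*=\max_{L\le k\le2L}|\Pi_k-I|$. Set $K=\Pi_{2L}$ if $\tau>2L$, and $K=I$ otherwise.

At time $L$, start $\tilde Z$ from an independent stationary value and give it the same inputs. Form $\Xi$ over the next $L$ steps, and couple it as in (23).

**Lemma C.1** (Block rotation). *We have $\mathbb E(\Pi^*)^4=o(\sigma^4)$ and*
$$\|K-I-L\bar J-\beta_L\|_2=o(\sigma^2).$$

*Proof.* For an adapted sequence $m_k\ge0$ on the block, put $[m]=\eta\sum m_k+(\eta\sum m_k^2)^{1/2}$. If $f_{k+1}=\mathcal O_*(m_k)$, the Doob and Burkholder–Rosenthal inequalities give
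$$\Big\|\max_k\Big|\sum_{j\le k}f_j\Big|\Big\|_r\lesssim\|[m]\|_r,\qquad r=2,4.$$
Since $v_k\preceq u_k+H$, $\eta\sum u_k\le\Lambda^4$ and $H\lesssim1$, we have
$$[uv]\preceq H,\qquad [uv^2]\preceq u^*H+H^2.$$

By (15), $\|\Pi^*\|_4\preceq\|H\|_4$. With (19), this proves the first claim. Next,
$$\Pi_{2L}-I-\sum(\Gamma_{k+1}-I)=\sum(\Pi_k-I)(\Gamma_{k+1}-I),$$
where the sums stop at $\tau$. The $L^2$ norm of the right side is $\preceq\|\Pi^*H\|_2\preceq\|H^2\|_2$, so it is $o(\sigma^2)$.

Now substitute $Z'=T_xZ+e$ in (15). By (12), this changes $\mathcal J(Z,T_xZ)$ and $\phi(T_xZ)$ by $\mathcal O_*(u^2v)$. With $\chi=\psi-\phi$, definition (5) gives
$$\Gamma-I=\bar J+\xi(Z,x)+\chi(z')-\chi(z)+\mathcal O_*(uv^2).$$
The remainders sum to $o(\sigma^2)$ in $L^2$, by (19).

The boundary terms satisfy $|\chi|\lesssim u^2+u|B|$. Here $\|u^2\|_2\lesssim\varepsilon^2=o(\sigma^2)$. Also $u|B|\preceq\lambda u+u^*H$, which is $o(\sigma^2)$ in $L^2$ by (10) and (19).

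It remains to replace $Z$ by $\tilde Z$ in $\xi$. Applying (18) to their difference gives
$$\|(Z_k-\tilde Z_k)1_{k<\tau}\|_q\lesssim\varepsilon e^{-c\eta(k-L)}+\delta\varepsilon.$$
By (22) and the orthogonality of martingale increments, the replacement costs $O(\varepsilon^2+\delta\sigma^2)$ in $L^2$.

With (23), this proves the estimate on $\{\tau>2L\}$. The complementary event has probability $o(\sigma^4)$, so its contribution is also $o(\sigma^2)$. ∎

### C.3 Centering

Define $\mu$ by $e^{L\mu}=\operatorname{pol}(\mathbb EK)$, using the logarithm near $I$. By (10), $|L\bar J|^2=o(\sigma^2)$. Lemma C.1 then gives $L\mu=L\bar J+o(\sigma^2)$, so $\mu=\bar J+o(\eta^2\gamma^2)$.

Put $\hat K=Ke^{-L\mu}$. This matrix is orthogonal and has symmetric mean, so $\mathbb E\hat K=I-\frac12\mathbb E(\hat K-I)(\hat K-I)^T$. It follows that
$$\|\hat K-I-\beta_L\|_2=o(\sigma^2),\qquad \mathbb E\hat K=I+\tfrac12\mathbb E\beta_L^2+o(\sigma^4).\tag{24}$$

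The process $\hat R_t=R_te^{-t\mu}$ solves $d\hat R=\hat R\circ(e^{t\mu}\,d\beta\,e^{-t\mu})$. Since $L\mu\to0$, Itô's formula shows that $\hat R_L$ satisfies both estimates in (24). Set
$$\Delta:=KR_L^T-I=(\hat K-\hat R_L)+(\hat K-\hat R_L)(\hat R_L-I)^T.$$
Then
$$\|\Delta\|_2=o(\sigma^2),\qquad |\mathbb E\Delta|=o(\sigma^4).\tag{25}$$

For sign-symmetric inputs, $\mathbb EK$ commutes with every diagonal sign matrix. It is therefore diagonal and close to $I$, so $\mu=0$. The same symmetry makes $\mathbb E\xi^2$ diagonal. Hence $\mathbb ER_t=\exp(t\,\mathbb E\xi^2/2)=\operatorname{diag}(e^{-D_it})$.

### C.4 Joining the blocks

For each $j\ge2$, start a copy of the chain from zero at time $(j-2)L$. Let $K_j$ be its rotation over block $j$, defined as in C.2. Construct $\beta$ on block $j$ by the coupling (23), using fresh auxiliary randomness. The data attached to different blocks are independent, and $K_j$ depends only on blocks $j-1$ and $j$.

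By Lemma B.1, the original chain and all $O(\sigma^{-4})$ copies survive with probability tending to one. In particular, $\max|\rho_k|\to0$. By Lemma B.2, replacing the true increments by those of the copies costs $O(\varepsilon^3)$ in total.

By Lemma C.1 and a union bound, the oscillation of $Q$ within blocks tends uniformly to zero. The bound on $\Pi^*$ applies equally to the first block. The oscillation of $R$ also tends to zero, since $L\mu\to0$ and $\mathbb E\sup_{t\le L}|\hat R_t-I|^4\lesssim\sigma^8$.

It therefore suffices to compare $G_j=K_2\cdots K_j$ with $\tilde G_j=R_L^TR_{jL}$. We have
$$G_j\tilde G_j^T-I=\sum_{i=2}^jG_{i-1}\Delta_i\tilde G_{i-1}^T,$$
where $\Delta_i$ has the law of $\Delta$ and is independent of the blocks up to $i-2$.

For $i\ge3$, replace $G_{i-1}$ by $G_{i-2}e^{L\mu}$, do the same for $\tilde G_{i-1}$, and center $\Delta_i$. By (24) and (25), this costs $o(\sigma^4)$ in $L^1$ per term, and so $o(1)$ in total. The remaining terms with even index form a martingale, as do those with odd index. Each has total variance $O(\sigma^{-4})\,o(\sigma^4)=o(1)$. Doob's inequality completes the proof. ∎

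## D Departure Beyond the Threshold (Proof of Theorem 2.2(b))

Here $\eta_*>0$, so $\gamma\to0$. Evaluate $A_x$ at $\eta_*$. Let $F_m(E,\gamma)$ be the result of $m$ steps of the recursion $E\mapsto EA_x-2\eta_*\gamma I$.

A nonzero polynomial in $x$ does not vanish almost surely. By homogeneity and compactness, it follows that
$$\mathbb E\|F_1\|^4\ge c(\|E\|+\gamma)^4,\qquad \mathbb E\|C_1A_xC_2\|^4\ge c\|C_1\|^4\|C_2\|^4$$
for all $n\times n$ matrices $C_1,C_2$. With (17), this gives $\mathbb E\|F_m\|^4\ge c^2\kappa^{m-2}(\|E\|+\gamma)^4$.

Fix $m$ with $c^2\kappa^{m-2}\ge4$. By dominated convergence, uniformly on $\{\|E\|+\gamma=1\}$, there are $r_0<4$ and $C_0<\infty$ such that
$$\mathbb E\big[\|F_m\|^{r_0};\ \max_{i\le m}|x_i|\le C_0\big]\ge3(\|E\|+\gamma)^{r_0}.$$

Start SGD at any point with $|\rho|\le\delta_0$. Far along the sequence, and for inputs bounded by $C_0$, (11) gives $E_m=F_m+O(\delta_0(\|E\|+\gamma))$. For small $\delta_0$, the last display therefore holds for $E_m$, with $2$ in place of $3$.

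Let $g_j=(\|E_{jm}\|+\gamma)^{r_0}$ if all inputs so far are bounded by $C_0$, and let $g_j=0$ otherwise. Let $\nu$ be the first $j$ with $|\rho_{jm}|>\delta_0$. Then $2^{-(j\wedge\nu)}g_{j\wedge\nu}$ is a submartingale, and $g_{j\wedge\nu}\le1$ when $\delta_0$ is small. Hence
$$\gamma^{r_0}\le2^{-j}+\mathbb P(\nu\le j).$$
So, from every such starting point, the network leaves within $O(\log(1/\gamma))$ steps with probability at least $\gamma^{r_0}/2$. The Markov property gives the claim for any $r\in(r_0,4)$. ∎

## E The Gaussian Diffusion Coefficient (Proof of Theorem 3.1)

### E.1 The threshold

By isotropy, $|A_{x_k}\cdots A_{x_1}e_1|$ is a product of independent copies of $|A_xe_1|$. We have $A_x^2=I-4\eta(1-\eta|x|^2)X$. Gaussian moments and (17) then give
$$\mathbb E|A_xe_1|^2=1-4\eta d,\qquad \kappa(\eta)=\mathbb E|A_xe_1|^4=1-8\eta P_+.$$
The derivative of $P_+$ in $\eta$ has discriminant $-72(n+4)(n^2+6n+16)<0$. So $P_+$ is strictly decreasing. It equals one at $\eta=0$ and is negative when $d=0$. This proves the claims about $\kappa$, and shows that $\eta_c<1/(n+2)$.

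### E.2 Reduction to an affine recursion

Here $\Omega=\omega I$ with $\omega=1-\gamma$. The form $\mathcal J$ vanishes on $(Z,Z)$ and $(Z,Z^T)$, and whenever one argument is $I$. Direct multiplication gives
$$\mathcal J(Y,YX)=\tfrac14[Y^TY,X].\tag{26}$$
Put $Y=I-2\omega Z/\gamma$ and $G=Y^TY$. Then $T_xZ=Z+\lambda(YX-I-Z+Z^T)$. It follows that $j=0$, $\phi=0$, and
$$\xi=-\frac{\eta\gamma^2}{8\omega}[G,X].\tag{27}$$

Let $Z^0$ be the stationary solution of (3) with the term $\lambda(Z-Z^T)$ removed. The argument of B.1 gives $\|Z^0\|_q\lesssim\varepsilon$. The skew part of $Z^0$ contracts by the factor $1-2\eta\omega$, and is driven by martingale differences of $L^q$ norm $O(\eta\varepsilon)$. By Burkholder's inequality, its $L^q$ norm is $O(\sqrt\eta\,\varepsilon)$.

The removed term thus has $L^q$ norm $O(\eta\varepsilon^2)$, and (18) gives $\|\tilde Z-Z^0\|_q\lesssim\varepsilon^2$. By (22), using $Z^0$ changes $D_i$ by $o(\eta^3\gamma^4)$. We may therefore take $Y$ to be stationary for
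$$Y'=YA_x+2\eta I,\tag{28}$$
with $\eta$ replaced by $\eta\omega$. We solve (28) as written, and make this replacement at the end.

### E.3 Stationary moments

Let $y_i$ be the rows of $Y$. Put
$$f_+=|y_1|^4,\qquad f_-=|y_1|^2|y_2|^2-(y_1\cdot y_2)^2.$$
The law of $Y$ is invariant under orthogonal conjugation. Hence
$$\mathbb E(y_i\cdot y_j)(y_k\cdot y_l)=\mathbb Ef_-\,\delta_{ij}\delta_{kl}+\tfrac13\mathbb E(f_+-f_-)(\delta_{ij}\delta_{kl}+\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk}).\tag{29}$$
The matrices $G$ and $YY^T$ have the same spectrum, and $\mathbb E_x|[G,X]|^2=2n\operatorname{tr}G^2-2(\operatorname{tr}G)^2$. So
$$\mathbb E[G,X]_{12}^2=\tfrac23(n+2)\,\mathbb E(f_+-f_-).\tag{30}$$

Stationarity says that $\mathbb Ef(YA_x)=\mathbb Ef(Y-2\eta I)$. In degree one, this gives $\mathbb EY=I$. In degree two, put $h=\mathbb E|y_1|^2$ and $N_{ijkl}=\mathbb EY_{ij}Y_{kl}$. We get $h=(1-\eta)/d$ and
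$$(1-\eta)N_{ijkl}=(1-\eta)\delta_{ij}\delta_{kl}+\eta(h\delta_{ik}\delta_{jl}+N_{ilkj}).$$
Therefore
$$N_{1122}=\frac{(1-\eta)^2}{1-2\eta},\qquad N_{1221}=\frac{\eta(1-\eta)}{1-2\eta},\qquad N_{1212}=\frac{\eta h}{1-2\eta}.$$

Let $\partial$ denote the derivative in the direction $I$, and put $g_\pm=\partial f_\pm/4$. Then $g_+=|y_1|^2Y_{11}$. The function $g_-$ is the average of $|y_1|^2Y_{22}-(y_1\cdot y_2)Y_{12}$ and the same expression with the indices exchanged. We find
$$\mathbb E\partial g_+=h+2(N_{1122}+N_{1212}+N_{1221})=w_+,\qquad
\mathbb E\partial g_-=h+2N_{1122}-N_{1212}-N_{1221}=w_-,$$
and $\mathbb E\partial^2g_\pm=\partial^3g_\pm=6$.

The functions $f_\pm$ and $g_\pm$ satisfy
$$\mathbb E_xf_\pm(YA_x)=(1-8\eta P_\pm)f_\pm(Y),\qquad \mathbb E_xg_\pm(YA_x)=(1-2\eta S_\pm)g_\pm(Y).\tag{31}$$
For the plus sign, the factors are $\mathbb E|A_xe_1|^4$ and $\mathbb E[|A_xe_1|^2(A_x)_{11}]$, by isotropy. The second is below one when the first is, so $S_+>0$. For the minus sign, the functions are built from $2\times2$ determinants, and $A_x$ changes each underlying matrix by rank one. No cross term arises, and the factors are $1-8\eta d$ and $1-4\eta d-2\eta$.

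Expanding $g_\pm(Y-2\eta I)$ and $f_\pm(Y-2\eta I)$ now gives
$$S_\pm\mathbb Eg_\pm=w_\pm-6\eta+4\eta^2,\qquad P_\pm\mathbb Ef_\pm=\mathbb Eg_\pm-\eta w_\pm+4\eta^2-2\eta^3.$$
Thus $\mathbb Ef_\pm=M_\pm$. By (27) and (30), $D_i=D^{\rm PK}(\Phi_n(\eta\omega)+o(1))$.

### E.4 Limits of the correction factor

Let $\eta\to0$ while $d$ tends to a positive limit. Then
$$w_+-w_-\sim3\eta(1+d)/d,\qquad S_--S_+\sim12\eta d,\qquad P_--P_+\sim6\eta d^2.\tag{32}$$
Substituting in (7) gives
$$\Phi_n(\eta)\to\frac{1+7d+4d^2}{4d^2(1+2d)}.$$
At $d=1$ this equals one, and at $d=1-\zeta$ it is (8).

As $\eta\uparrow\eta_c$, $M_-$ stays bounded. Since $d>0$ at $\eta_c$, the stationary solution of (28) is continuous in $L^2$ there. Suppose that $M_+$ stayed bounded along a subsequence. Fatou's lemma would then give a finite fourth moment at $\eta_c$.

At $\eta_c$, drive two independent stationary initial rows with the same inputs. Their difference tends to zero in $L^2$. Its fourth powers would be uniformly integrable, so it would also tend to zero in $L^4$. But its fourth moment is a positive constant, because $\kappa(\eta_c)=1$. This contradiction shows that $\Phi_n\to\infty$. ∎

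## F Diffusion Coefficients for a Frequent Stimulus (Proof of Theorem 4.1)

Put $s=1-\alpha$ and $t=2\eta$, so that $\Sigma=\operatorname{diag}(1,s,\dots,s)$. Let $\pi$ be the projection onto the background directions.

### F.1 Stability and the stationary law

Consider (28) for this input law. Observe $\hat Y=sY$ just before successive Gaussian samples. Between observations,
$$\hat Y\mapsto\hat YA_xA_a^\nu+ts\sum_{j=0}^{\nu}A_a^j.$$
Here $x$ is Gaussian, $A_a=\operatorname{diag}(1-t,1,\dots,1)$, and $\nu$ is geometric with mean $\alpha/s$. As $s\to0$, the coefficients converge in law, with all moments, to those of
$$\hat Y\mapsto\hat YA_x\pi+t\mathcal E\pi,$$
where $\mathcal E$ is an independent standard exponential variable.

The matrix $\pi A_x\pi$ is the Gaussian update in dimension $n-1$. Since $\eta<\eta_c(n-1)$, the linear part of a fixed number of limiting cycles has $L^q$ norm below one, for some $q>4$. This persists for small $s$.

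Because $\|A_a\|\le1$, summing over cycles gives $\sum_k\mathbb E\|A_{x_1}\cdots A_{x_k}\|^4<\infty$. So $\kappa(\eta)<1$, by (17).

The type of the next sample is independent of the state, so the observed chain has the same stationary law as $\hat Y$. By the uniform contraction, this law converges, with its fourth moments, to that of $\operatorname{diag}(0,Y_\perp)$. Here $Y_\perp$ is stationary for
$$Y_\perp'=Y_\perp A_x+t\mathcal EI\quad\text{in dimension }n-1.$$

Integration by parts in $\mathcal E$ gives $\mathbb Ef(Y_\perp)-\mathbb Ef(Y_\perp A_x)=t\,\mathbb E\partial f(Y_\perp)$. Hence $\mathbb EY_\perp=I$, and the second moments are those of E.3 divided by $1-\eta$. By (31),
$$\mathbb Ef_\pm(Y_\perp)=\frac{w_\pm}{(1-\eta)S_\pm P_\pm}.\tag{33}$$

### F.2 The two coefficients

Fix a small $s$ and let $\gamma\to0$. By (16), the stationary law of $Y=\Sigma^{-1}-2Z/\gamma$ converges, with its fourth moments, to that of (28). The rescaled series (5) converges as well.

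In this limit, (26) shows that $\mathcal J(Z,Z')/\gamma^2$ equals $-\frac\eta8[G,X]$ plus a linear function of $Y'-Y$. The latter cancels in (5). Thus $D_{ij}/\gamma^4\to\eta^2\,\mathbb Em_{ij}^2/128$, where $m$ is obtained from $[G,X]$ by the construction (5).

For the background pair, $m_{bc}=[G,X]_{bc}$, which vanishes on frequent samples. By (30) in dimension $n-1$,
$$s^3\,\mathbb Em_{bc}^2\to\tfrac23(n+1)\,\mathbb E(f_+-f_-)(Y_\perp)\qquad(s\to0).\tag{34}$$

For the other pair, $\mathbb E_x[G,X]_{ab}=(s-1)G_{ab}$. The one-step means are
$$\mathbb E_xG'_{ab}=\big(1-t(1+s-2ts)\big)G_{ab}+t(1-ts)Y_{ab}+t(1-t)Y_{ba},$$
$$\mathbb E_xY'_{ab}=(1-ts)Y_{ab},\qquad \mathbb E_xY'_{ba}=(1-t)Y_{ba}.$$
Therefore $m_{ab}=[G,X]_{ab}+\varphi(Y')-\varphi(Y)$, with
$$\varphi(Y)=-\frac{1-s}{t(1+s-2ts)}\Big(G_{ab}+\frac{1-ts}{s}Y_{ab}+(1-t)Y_{ba}\Big).$$

On a Gaussian sample, $s^2m_{ab}$ is a quadratic polynomial in $\hat Y$ whose coefficients converge as $s\to0$. At $\hat Y=\operatorname{diag}(0,Y_\perp)$, with $\hat G=\hat Y^T\hat Y$, its limit is
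$$[\hat G,X]_{ab}-t^{-1}(A_x\hat GA_x)_{ab}=-t\,x_ax_b\,x^T\hat Gx.$$
Since $\mathbb E_xm_{ab}=0$, the value of $m_{ab}$ on a frequent sample is $-s/\alpha$ times its Gaussian mean. Frequent samples therefore contribute only $O(s)$ to $s^3\mathbb Em_{ab}^2$. Isotropy of the background and (29) give
$$s^3\,\mathbb Em_{ab}^2\to t^2\,\frac{n+3}{n-1}\,\mathbb E\big[(\operatorname{tr}\hat G)^2+2\operatorname{tr}\hat G^2\big]=t^2(n+3)(n+1)\,\mathbb Ef_+(Y_\perp).$$
Dividing by (34) and using (33) proves (9). The limits of (9) quoted in Section 4 follow from (32). ∎
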